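\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Bias Expansion for the\\ Stochastic Accelerated Primal Dual Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic accelerated primal dual (SAPD) algorithm with constant stepsizes on smooth, strongly convex strongly concave saddle point problems. Can, G\"urb\"uzbalaban and Aybat showed that its expected iterates converge, and that the limit misses the saddle point by $(1-\theta)$ times an explicit vector, up to an error $\cO((1-\theta)^{3/2})$, where $\theta$ is the momentum parameter. We give a short, self-contained proof. One deterministic inequality, applied twice, gives both the moment bound and the existence of the limit. A change of variable then reduces the expansion to a single Lyapunov equation. The proof needs no smallness condition on the noise and covers a wider range of $\theta$.
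\end{abstract}

\section{Introduction}

Robust learning, adversarial training and constrained risk minimization all lead to saddle point problems
\begin{equation}\label{eq:sp}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}} f(x,y)
\end{equation}
in which only noisy gradients of $f$ are available. We take $f$ smooth and strongly convex strongly concave (SCSC). The SAPD method of Zhang \emph{et al.} \cite{zhang}, a stochastic version of the method in \cite{apd}, alternates between the two variables and applies momentum in the dual one. With constant stepsizes its iterates keep fluctuating, and their long-run mean is in general not the saddle point. The main theorem of Can \emph{et al.} \cite[Theorem 5]{cga} computes this bias to first order. It is the basis of their variance-reduced method, which cancels the first-order term by Richardson--Romberg extrapolation.

The proof in \cite{cga} has four stages. It imports a convergence theorem from \cite{zhang} and verifies the matrix inequality that this theorem requires. It applies Harris' theorem \cite{hm}, assuming that the noise is small. It bounds the second and fourth moments by successive Lyapunov arguments. Finally, it approximately solves a coupled system of matrix equations for the covariance of two consecutive iterates.

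We know of no other proof for SAPD. Similar expansions are available for stochastic gradient descent \cite{ddb}, for gradient descent ascent and its reshuffled variant \cite{vgcx,evv}, and for stochastic approximation with Markovian noise \cite{ag,hzcx,ms}. Those recursions have neither the lagged gradient nor the alternating update of SAPD. The recent expansion in \cite{ms} takes an invariant law and its fourth-moment bound as hypotheses, and for SAPD these two facts are most of the work. For a class of quadratic problems, Laguel \emph{et al.} \cite{lag} compute the limiting covariance of SAPD exactly.

\medskip\noindent\textbf{Contributions.} We prove \cite[Theorem 5]{cga} without using any earlier result on SAPD or any ergodic theorem.
\begin{itemize}
\item Proposition~\ref{prop:stab} bounds the iterates when the noise is replaced by an arbitrary input sequence. It is the only Lyapunov computation in the paper. The energy function is of the kind used in \cite{apd,zhang}.

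\item Lemma~\ref{lem:mom} obtains the fourth-moment bound by applying Proposition~\ref{prop:stab} to the iterates minus a moving average of the noise. No product of noise and iterates has to be estimated. Subtracting averaged noise is a classical device; see, e.g., \cite{tsi}.

\item Theorem~\ref{thm:erg} gives convergence to an invariant law. The key observation is that \emph{constant noise only adds a linear function to $f$}. Proposition~\ref{prop:stab}, applied to the new function, shows that nearly constant noise steers every trajectory to the same place. This removes the small-noise condition. Combining an attracting point with a local density bound is standard \cite[Chapter 7]{mt}, \cite{ca}, and we conclude with Doeblin's argument in the lower-bound form of \cite{ly}.

\item Theorem~\ref{thm:main} is the expansion. As in \cite{ddb,cga}, it comes from the stationarity of the first two moments. We first remove the momentum by the substitution that relates optimistic gradient to past extragradient (see \cite{himm}), so only one matrix equation appears. The proof applies whether the previous dual gradient is resampled or stored, and it shows that the two implementations have different leading coefficients.
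\end{itemize}

\noindent\textbf{Notations.} Let $d=d_x+d_y$, and write $v=(v^x,v^y)$ for $v\in\R^d$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. The saddle point is $z_*$, and $H=\nabla^{(2)}f(z_*)$ is the Hessian there. For a matrix $S$, the vector $\nabla^{(3)}f_*S$ has entries $\sum_{i,j}S_{ij}\,\partial_i\partial_j\partial_\ell f(z_*)$. The letter $C$ and the constants in $\cO(\cdot)$ depend only on the problem and the laws of the gradient errors, and not on $\theta$, $k$ or the initialization. We write $X=\cO_{L^p}(a)$ for $\|X\|_{L^p}\le Ca$.

\section{Preliminaries and Background}

\paragraph{SAPD Algorithm.} With $z_k=(x_k,y_k)$ and $\tilde\nabla$ denoting a noisy gradient, the method is
\begin{equation}\label{eq:sapd}
y_{k+1}=y_k+\sigma\big((1+\theta)\tilde\nabla_yf(z_k)-\theta\tilde\nabla_yf(z_{k-1})\big),\qquad
x_{k+1}=x_k-\tau\tilde\nabla_xf(x_k,y_{k+1}).
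\end{equation}
The first two assumptions are those of \cite{cga}.

\begin{assumption}\label{as:f}
The function $f$ is $\mathcal C^4$, and its third and fourth derivatives are bounded. Each $f(\cdot,y)$ is $L_{xx}$-smooth and $\mu_x$-strongly convex, each $f(x,\cdot)$ is $\mu_y$-strongly concave, and
\[
\|\nabla_yf(x,y)-\nabla_yf(x',y')\|\le L_{yx}\|x-x'\|+L_{yy}\|y-y'\|.
\]
\end{assumption}

In particular, every block of the Hessian is bounded, so $\nabla f$ is Lipschitz. Problem \eqref{eq:sp} has a unique saddle point $z_*$, and $\nabla f(z_*)=0$.

\begin{assumption}\label{as:noise}
The errors $w_k^x=(\tilde\nabla_xf-\nabla_xf)(x_k,y_{k+1})$ and $w_k^y=(\tilde\nabla_yf-\nabla_yf)(z_k)$ are centered and have finite fourth moments. They are stationary, and each is independent of the past.
\end{assumption}

Thus $(w_k^x)$ and $(w_k^y)$ are independent i.i.d.\ sequences. We denote their covariance matrices by $W_x$ and $W_y$.

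Let $\kappa_x=L_{xx}/\mu_x$, $\kappa_y=L_{yy}/\mu_y\ge1$ and $\kappa_{yx}=L_{yx}/\sqrt{\mu_x\mu_y}$. Throughout, $\theta\in(0,1)$ and
\begin{equation}\label{eq:par}
h\triangleq\frac{1-\theta}{\theta},\qquad \tau=\frac h{\mu_x},\qquad\sigma=\frac h{\mu_y},\qquad
h\kappa_x+4h^2\kappa_{yx}^2\le1,\qquad 8h^2\kappa_y^2\le1 .
\end{equation}
Note that $h<1$, so $\theta>1/2$. The same stepsizes are used in \cite{cga}, under a condition $\theta\ge\hat\theta$ that is equivalent to
\[
h(\kappa_x+4\kappa_{yx}^2)\le1\qquad\text{and}\qquad 8h\kappa_y^2\le1+\theta .
\]
These inequalities force $h\le1/4$ and therefore imply \eqref{eq:par}. When all three condition numbers are of order $\kappa$, they allow $h$ of order $\kappa^{-2}$, whereas \eqref{eq:par} allows order $\kappa^{-1}$.

\paragraph{SAPD iterates as a Markov Chain.} The term $\tilde\nabla_yf(z_{k-1})$ in \eqref{eq:sapd} can be obtained in two ways. It can be \emph{resampled} at step $k$, with a new independent error $\hat w_k^y$ distributed as $w_k^y$. Then $\xi_k\triangleq(z_k,z_{k-1})$ is a Markov chain, as the analysis in \cite{cga} requires. Or it can be \emph{stored} from step $k-1$, as in \cite[Algorithm 1]{lag}. We treat both at once by setting
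\begin{align*}
\text{resampled:}&\quad\lambda=0,\quad \eps_k=\big(-w_k^x,\ (1+\theta)w_k^y-\theta\hat w_k^y\big),\\
\text{stored:}&\quad\lambda=1,\quad \eps_k=\big(-w_k^x,\ w_k^y\big).
\end{align*}
In both cases the $\eps_k$ are i.i.d., and \eqref{eq:sapd} reads
\begin{equation}\label{eq:chain}
\begin{aligned}
m_{k+1}&=\nabla_yf(z_k)+\lambda\eps_k^y,\\
y_{k+1}&=y_k+\sigma\big(\nabla_yf(z_k)+\eps_k^y\big)+\theta\sigma(m_{k+1}-m_k),\\
x_{k+1}&=x_k+\tau\big(-\nabla_xf(x_k,y_{k+1})+\eps_k^x\big).
\end{aligned}
\end{equation}
Hence $s_k\triangleq(z_k,m_k)$ is a Markov chain; let $\cR$ be its kernel. An \emph{initialization} is any $s_0\in L^4$ independent of $(\eps_k)_{k\ge0}$. This includes every deterministic $\xi_0$, with $m_0=\nabla_yf(z_{-1})+\lambda w_{-1}^y$.

\begin{assumption}\label{as:dens}
The vector $\eps_0$ has a density that is bounded below by a positive constant on some ball.
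\end{assumption}

This is weaker than the continuous density required in \cite[Assumption 3]{cga}. It holds if the errors have continuous densities. It also holds if $z_1$ has a continuous density given the initial state, because $\eps_0\mapsto z_1$ is a diffeomorphism with constant Jacobian determinant.

\paragraph{A representation without momentum.} Let $D=\diag(\sqrt{\mu_x}I,\sqrt{\mu_y}I)$. Passing to the variable $D(z-z_*)$ multiplies gradients and errors by $D^{-1}$. It preserves the assumptions, the condition numbers and the form of \eqref{eq:chain}, and it gives
\begin{equation}\label{eq:norm}
z_*=0,\qquad \mu_x=\mu_y=1,\qquad\tau=\sigma=h .
\end{equation}
In these coordinates, put $u_k\triangleq(x_k,\ y_k-\theta h\,m_k)$. The momentum term in \eqref{eq:chain} cancels, leaving
\begin{equation}\label{eq:u}
u_{k+1}=u_k+h\begin{bmatrix}-\nabla_xf(x_k,y_{k+1})\\ \nabla_yf(x_k,y_k)\end{bmatrix}+h\eps_k .
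\end{equation}

\section{The Bias of SAPD}

All proofs are in the appendix. We begin with a deterministic estimate.

\begin{proposition}\label{prop:stab}
Let $f$ satisfy Assumption~\ref{as:f} with $\mu_x=\mu_y=1$, let \eqref{eq:par} hold, and put $\rho\triangleq2\theta/(1+\theta)<1$. Given arbitrary $z_0\in\R^d$, $g_{-1}\in\R^{d_y}$ and inputs $\eta_k\in\R^d$, define for $k\ge0$ the gradients $g_k=\nabla_yf(z_k)$ and the iterates
\begin{equation}\label{eq:input}
y_{k+1}=y_k+h\big((1+\theta)g_k-\theta g_{k-1}+\eta_k^y\big),\qquad
x_{k+1}=x_k+h\big(-\nabla_xf(x_k,y_{k+1})+\eta_k^x\big).
\end{equation}
Then
\begin{equation}\label{eq:stab}
\|z_k-z_*\|^2\le6\rho^k\big(\|z_0-z_*\|^2+\|g_0-g_{-1}\|^2\big)+16(1-\rho)\sum_{j=0}^{k-1}\rho^{k-1-j}\|\eta_j\|^2 .
\end{equation}
\end{proposition}

SAPD is the special case
\begin{equation}\label{eq:eta}
g_{-1}=m_0,\qquad\eta_k=\eps_k+\lambda\theta\,(0,\ \eps_k^y-\eps_{k-1}^y),\qquad\eps_{-1}\triangleq0 .
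\end{equation}
These inputs are of order one. After a moving average of them is subtracted from $z_k$, the difference solves \eqref{eq:input} with inputs of order $\sqrt h$. This gives the next bound.

\begin{lemma}\label{lem:mom}
Under Assumptions~\ref{as:f} and~\ref{as:noise}, \eqref{eq:par} and \eqref{eq:norm}, the SAPD iterates satisfy
\[
\E\|z_k\|^4\le C\big(\rho^{2k}\,\E\|s_0\|^4+h^2\big)\qquad\text{for all }k\ge0 .
\]
\end{lemma}

A second application of Proposition~\ref{prop:stab}, to $f$ plus a linear function, gives the invariant law.

\begin{theorem}\label{thm:erg}
Under Assumptions~\ref{as:f}--\ref{as:dens} and \eqref{eq:par}, the kernel $\cR$ has a unique invariant probability measure $\pi$, and $\int\|z-z_*\|^4\,d\pi\le Ch^2$. For every initialization, the law of $s_k$ converges to $\pi$ in total variation, and $\E[s_k]$ converges to the mean of $\pi$. Both converge geometrically fast.
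\end{theorem}

We do not claim the specific rate stated in \cite[Theorem 3]{cga}, which plays no role in the expansion. We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:f}--\ref{as:dens}, for every $\theta$ satisfying \eqref{eq:par} the limit $\bar\xi^{(\theta)}\triangleq\lim_{k\to\infty}\E[\xi_k]$ exists and does not depend on the initialization. With $\xi_*=(z_*,z_*)$,
\begin{equation}\label{eq:main}
\bar\xi^{(\theta)}-\xi_*=(1-\theta)\begin{bmatrix}H^{-1}(\nabla^{(3)}f_*M)\\ H^{-1}(\nabla^{(3)}f_*M)\end{bmatrix}+\cO\big((1-\theta)^{3/2}\big),
\end{equation}
where
\[
M=-\frac12\int_0^\infty e^{tA}Qe^{tA^\top}dt,\qquad
A=\diag\Big(-\frac{I}{\mu_x},\frac{I}{\mu_y}\Big)H,\qquad
Q=\diag\Big(\frac{W_x}{\mu_x^2},\frac{\gamma W_y}{\mu_y^2}\Big).
\]
Here $\gamma=5$ for the resampled version and $\gamma=1$ for the stored version.
\end{theorem}

The matrix $M$ in \cite{cga} solves $AM+MA^\top=\frac12\operatorname{Cov}\big(-w_0^x/\mu_x,\ (2w_0^y-\hat w_0^y)/\mu_y\big)$. It is therefore the matrix above with $\gamma=5$. So Theorem~\ref{thm:main} contains \cite[Theorem 5]{cga}, with the same formula, in the Markov setting of that paper. If the gradient is stored, its error is correlated with the current iterate, and $5$ must be replaced by $1$.

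The consequences drawn in \cite{cga} follow at once. By \eqref{eq:main},
\[
2\bar\xi^{(\theta)}-\bar\xi^{(2\theta-1)}=\xi_*+\cO\big((1-\theta)^{3/2}\big)\qquad\text{as }\theta\to1 .
\]
Also, Theorem~\ref{thm:erg} shows that $\sum_k\|\E[\xi_k]-\bar\xi^{(\theta)}\|$ is finite. For fixed $\theta$ and initialization, the mean of $\frac1k\sum_{i<k}\xi_i$ therefore converges to $\bar\xi^{(\theta)}$ at rate $1/k$.

\section{An Example}

The two values of $\gamma$ do give different biases. Take $d_x=d_y=1$ and
\[
f(x,y)=\tfrac12x^2-y^2-y+\sin y .
\]
Assumption~\ref{as:f} holds with $\mu_x=\mu_y=1$. We have $z_*=0$, $H=\diag(1,-2)$ and $M=-\diag(W_x/4,\ \gamma W_y/8)$. The only nonzero third derivative at $z_*$ is $\partial_y^3f=-1$. Theorem~\ref{thm:main} gives
\[
\lim_{k\to\infty}\E[y_k]=-\frac{\gamma W_y}{16}(1-\theta)+\cO\big((1-\theta)^{3/2}\big).
\]
Here resampling the previous gradient makes the leading bias five times larger than storing it.

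\section{Conclusion}

The bias expansion for SAPD follows from one pathwise stability estimate and two stationarity identities. Since the estimate holds for arbitrary inputs and for every linear perturbation of $f$, it gives both the moment bound and the ergodicity, at any noise level.

\begin{thebibliography}{99}

\bibitem{ag} S.~Allmeier and N.~Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. arXiv:2405.14285, 2024.

\bibitem{cga} B.~Can, M.~G\"urb\"uzbalaban and N.~S.~Aybat. A variance-reduced stochastic accelerated primal dual algorithm. arXiv:2202.09688, 2022.

\bibitem{ca} A.~Chotard and A.~Auger. Verifiable conditions for the irreducibility and aperiodicity of Markov chains by analyzing underlying deterministic models. \emph{Bernoulli}, 25(1), 2019.

\bibitem{ddb} A.~Dieuleveut, A.~Durmus and F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Annals of Statistics}, 48(3), 2020.

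\bibitem{evv} K.~Emmanouilidis, E.-V.~Vlatakis-Gkaragkounis and R.~Vidal. Shuffling the data, stretching the step-size: sharper bias in constant step-size SGD. arXiv:2604.10373, 2026.

\bibitem{hm} M.~Hairer and J.~C.~Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. arXiv:0810.2777, 2008.

\bibitem{apd} E.~Y.~Hamedani and N.~S.~Aybat. A primal-dual algorithm with line search for general convex-concave saddle point problems. \emph{SIAM Journal on Optimization}, 31(2), 2021.

\bibitem{himm} Y.-G.~Hsieh, F.~Iutzeler, J.~Malick and P.~Mertikopoulos. On the convergence of single-call stochastic extra-gradient methods. \emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem{hzcx} D.~Huo, Y.~Zhang, Y.~Chen and Q.~Xie. The collusion of memory and nonlinearity in stochastic approximation with constant stepsize. arXiv:2405.16732, 2024.

\bibitem{lag} Y.~Laguel, N.~S.~Aybat and M.~G\"urb\"uzbalaban. High probability and risk-averse guarantees for a stochastic accelerated primal-dual method. arXiv:2304.00444, 2023.

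\bibitem{ly} A.~Lasota and J.~A.~Yorke. Exact dynamical systems and the Frobenius--Perron operator. \emph{Transactions of the American Mathematical Society}, 273, 1982.

\bibitem{ms} A.~Ch.~Madhusudanarao and R.~Singh. Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation. arXiv:2610.10246, 2026.

\bibitem{mt} S.~P.~Meyn and R.~L.~Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.

\bibitem{tsi} J.~N.~Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16, 1994.

\bibitem{vgcx} E.-V.~Vlatakis-Gkaragkounis, A.~Giannou, Y.~Chen and Q.~Xie. Stochastic methods in variational inequalities: ergodicity, bias and refinements. arXiv:2306.16502, 2023.

\bibitem{zhang} X.~Zhang, N.~S.~Aybat and M.~G\"urb\"uzbalaban. Robust accelerated primal-dual methods for computing saddle points. arXiv:2111.12743, 2021.

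\end{thebibliography}

\section{Appendix}

We work in the coordinates \eqref{eq:norm}.

\subsection{Proof of Proposition~\ref{prop:stab}}

Put $r_k=\theta h(g_k-g_{k-1})$ and
\[
V_k\triangleq\|z_k\|^2+2\ip{r_k}{y_k}+2\|r_k\|^2=\|x_k\|^2+\tfrac12\|y_k\|^2+\tfrac12\|y_k+2r_k\|^2\ \ge\ \tfrac12\|z_k\|^2 .
\]
Fix $k$, and write $\Delta=z_{k+1}-z_k$ and $p=\nabla_xf(x_k,y_{k+1})$. Then
\begin{align*}
\tfrac12\|z_{k+1}\|^2&\le f(x_{k+1},0)-f(0,y_{k+1})&&\text{(SCSC and $\nabla f(0)=0$)},\\
f(x_{k+1},0)-f(z_{k+1})&\le-\ip{g_{k+1}}{y_{k+1}}&&\text{(concavity in $y$)},\\
f(z_{k+1})-f(0,y_{k+1})&\le\ip{p}{x_{k+1}}+\tfrac{\kappa_x}2\|\Delta^x\|^2&&\text{(smoothness and convexity in $x$)}.
\end{align*}
Since $1/\theta=1+h$, the recursion \eqref{eq:input} says
\[
hp=h\eta_k^x-\Delta^x,\qquad hg_{k+1}=\Delta^y+(1+h)r_{k+1}-r_k-h\eta_k^y .
\]
Add the three inequalities, multiply by $2h$ and substitute. Using $2\ip{\Delta}{z_{k+1}}=\|z_{k+1}\|^2-\|z_k\|^2+\|\Delta\|^2$, we get
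\begin{multline*}
(1+h)\big(\|z_{k+1}\|^2+2\ip{r_{k+1}}{y_{k+1}}\big)+(1-h\kappa_x)\|\Delta^x\|^2+\|\Delta^y\|^2\\
\le\|z_k\|^2+2\ip{r_k}{y_k}+2\ip{r_k}{\Delta^y}+2h\ip{\eta_k}{z_{k+1}} .
\end{multline*}
Now $2\ip{r_k}{\Delta^y}\le2\|r_k\|^2+\frac12\|\Delta^y\|^2$. Also, by Assumption~\ref{as:f} and \eqref{eq:par},
\[
2(1+h)\|r_{k+1}\|^2\le4h^2\big(\kappa_{yx}^2\|\Delta^x\|^2+\kappa_y^2\|\Delta^y\|^2\big)\le(1-h\kappa_x)\|\Delta^x\|^2+\tfrac12\|\Delta^y\|^2 .
\]
Therefore
\[
(1+h)V_{k+1}\le V_k+2h\ip{\eta_k}{z_{k+1}}\le V_k+4h\|\eta_k\|^2+\tfrac h2V_{k+1}.
\]
As $1+h/2=1/\rho$, this is $V_{k+1}\le\rho V_k+8(1-\rho)\|\eta_k\|^2$. Iterating gives \eqref{eq:stab}, because $\|z_k\|^2\le2V_k$ and $V_0\le3(\|z_0\|^2+\|g_0-g_{-1}\|^2)$.\qed

\subsection{Proof of Lemma~\ref{lem:mom}}

With $\eta_k$ as in \eqref{eq:eta}, let $n_{-1}=n_0=0$ and $n_{k+1}=\theta n_k+h\eta_k$. For fixed $k$ we have $n_k=\sum_{j<k}X_j$, where $X_j$ is a linear function of $\eps_j$ with $\|X_j\|\le2h\theta^{k-1-j}\|\eps_j\|$. The $X_j$ are independent and centered, so only terms with paired indices survive when $\E\|n_k\|^4$ is expanded. There are three pairings, and hence
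\[
\E\|n_k\|^4\le3\Big(\sum_{j<k}\|X_j\|_{L^4}^2\Big)^2\le C\Big(\frac{h^2}{1-\theta^2}\Big)^2\le Ch^2 .
\]
Set $z_k'=z_k-n_k$, $g_k'=\nabla_yf(z_k')$ and $g_{-1}'=g_{-1}$. Since $n_{k+1}-n_k=h(\eta_k-\theta n_k)$, the sequence $z_k'$ solves \eqref{eq:input} with inputs
\[
\eta_k'=\theta n_k+\begin{bmatrix}\nabla_xf(x_k',y_{k+1}')-\nabla_xf(x_k,y_{k+1})\\(1+\theta)(g_k-g_k')-\theta(g_{k-1}-g_{k-1}')\end{bmatrix}.
\]
As $\nabla f$ is Lipschitz, $\|\eta_k'\|\le C(\|n_{k-1}\|+\|n_k\|+\|n_{k+1}\|)=\cO_{L^4}(\sqrt h)$. Apply \eqref{eq:stab} to $z_k'$ on each sample path and take $L^2$ norms. This gives $\|z_k'\|_{L^4}^2\le C(\rho^k\|s_0\|_{L^4}^2+h)$, and the lemma follows from $z_k=z_k'+n_k$.\qed

\subsection{Proof of Theorem~\ref{thm:erg}}

Fix $\theta$, and let $b$ be the center of the ball in Assumption~\ref{as:dens}. The function
\[
f_b(x,y)=f(x,y)-\ip{b^x}{x}+\ip{b^y}{y}
\]
satisfies Assumption~\ref{as:f} with the same constants as $f$. Let $z_b$ be its saddle point, and put $s_b=(z_b,\ \nabla_yf(z_b)+\lambda b^y)$.

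\medskip\noindent\emph{Step 1: reaching $s_b$.} The SAPD iterates solve \eqref{eq:input} for $f_b$, with $g_{-1}=m_0+b^y$ and inputs $\eta_k-b$. Suppose that $s_0$ lies in a bounded set $B$ and that $\|\eps_j-b\|\le\delta\le1$ for $0\le j<n$. By \eqref{eq:eta}, the first input is bounded and the next $n-1$ have norm at most $3\delta$. Proposition~\ref{prop:stab} for $f_b$, at times $n-1$ and $n$, then gives $\|s_n-s_b\|^2\le C_B(\rho^n+\delta^2)$, with $C_B$ independent of $n$ and $\delta$. The condition on the $\eps_j$ has positive probability for every $\delta>0$. So for every neighborhood $U$ of $s_b$,
\begin{equation}\label{eq:reach}
\inf_{s\in B}\cR^n(s,U)>0\qquad\text{for all sufficiently large }n .
\end{equation}

\noindent\emph{Step 2: a lower bound near $s_b$.} Put $a_k=z_k$ if $\lambda=0$, and $a_k=u_k$ if $\lambda=1$. Then $s_2$ is a fixed function of $(a_1,a_2)$, because $m_2=\nabla_yf(a_1)$ in the first case and $m_2=(a_2^y-a_1^y)/h$ in the second.

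By \eqref{eq:chain} and \eqref{eq:u}, each of $a_1^y,a_1^x,a_2^y,a_2^x$ equals $h$ times the corresponding entry of the list $\eps_0^y,\eps_0^x,\eps_1^y,\eps_1^x$, plus a $\mathcal C^1$ function of $s_0$ and the preceding entries. Hence $(\eps_0,\eps_1)\mapsto(a_1,a_2)$ is a bijection with Jacobian determinant $h^{2d}$, and its inverse is jointly continuous in $(s_0,a_1,a_2)$. By Assumption~\ref{as:dens}, the density of $(a_1,a_2)$ is then bounded below by a positive constant on one fixed ball, for all $s_0$ in some neighborhood $U$ of $s_b$. Pushing this bound forward to $s_2$ gives a probability measure $\nu$ and a constant $c>0$ with
\begin{equation}\label{eq:minor}
\cR^2(s,\cdot)\ge c\,\nu\qquad\text{for all }s\in U .
\end{equation}

\noindent\emph{Step 3: convergence.} By Lemma~\ref{lem:mom} and the first line of \eqref{eq:chain}, there is $K\ge1$ such that
\[
\E\|s_k\|^4\le K\big(1+\rho^{2k}\,\E\|s_0\|^4\big)\qquad\text{for all }k .
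\]
Let $\cM$ be the set of laws with fourth moment at most $4K$. Each of them gives mass at least $1/2$ to $B=\{\|s\|^4\le8K\}$. Choose $N$ so that $4K\rho^{2N}\le1$ and \eqref{eq:reach} holds for $n=N-2$. By \eqref{eq:reach} and \eqref{eq:minor}, there is $\alpha\in(0,\frac12]$ such that $\beta\cR^N\ge\alpha\nu$ for all $\beta\in\cM$. The probability measure
\[
T\beta\triangleq\frac{\beta\cR^N-\alpha\nu}{1-\alpha}
\]
has fourth moment at most $2K/(1-\alpha)\le4K$, so $T$ maps $\cM$ into itself. By induction on $j$,
\[
(\beta-\beta')\cR^{jN}=(1-\alpha)^j\,(T^j\beta-T^j\beta')\qquad\text{for all }\beta,\beta'\in\cM .
\]

For any initialization, the law $\beta_k$ of $s_k$ lies in $\cM$ from some index $k_0$ on. The last identity gives $\|\beta_k-\beta_l\|_{TV}\le2(1-\alpha)^j$ for $k,l\ge k_0+jN$. Thus $\beta_k$ converges geometrically to a law $\pi$, which is necessarily invariant. The same identity shows that $\pi$ does not depend on the initialization, so it is the only invariant law.

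The moment bounds pass to the limit by truncation. Hence $\pi\in\cM$, and $\int\|z\|^4d\pi\le Ch^2$ with the constant of Lemma~\ref{lem:mom}. Finally, by H\"older's inequality, the means of $\beta_k$ and $\pi$ differ by at most $(8K)^{1/4}\|\beta_k-\pi\|_{TV}^{3/4}$ for $k\ge k_0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

The change of coordinates leading to \eqref{eq:norm} replaces $A$, $Q$ and $M$ by $DAD^{-1}$, $DQD$ and $DMD$, and it multiplies $H^{-1}(\nabla^{(3)}f_*M)$ by $D$. It therefore suffices to prove \eqref{eq:main} in these coordinates. There the mixed derivatives cancel in
\[
A+A^\top=2\diag\big(-\nabla^{(2)}_{xx}f(0),\ \nabla^{(2)}_{yy}f(0)\big)\preceq-2I .
\]
So $A$ and $H$ are invertible and $\|e^{tA}\|\le e^{-t}$. Consequently the map $S\mapsto AS+SA^\top$ has the inverse $S\mapsto-\int_0^\infty e^{tA}Se^{tA^\top}dt$.

By Theorem~\ref{thm:erg}, the limit $\bar\xi^{(\theta)}$ exists and equals $(\bar z,\bar z)$, where $\bar z=\int z\,d\pi$. Start the chain from $s_0\sim\pi$. Then $z_0=\cO_{L^4}(\sqrt h)$, and $m_0$ has the same law as $m_1=\cO_{L^4}(1)$. Hence $u_0-z_0$ and $y_1-y_0$ are $\cO_{L^4}(h)$. Both query points $z\in\{(x_0,y_1),(x_0,y_0)\}$ in \eqref{eq:u} thus satisfy
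\begin{equation}\label{eq:query}
\E[z]=\bar z,\qquad z=\cO_{L^4}(\sqrt h),\qquad z-u_0=\cO_{L^4}(h).
\end{equation}
It remains to use that $u_0$ and $u_1$ have the same first two moments.

\medskip\noindent\emph{Second moments.} Let $\Sigma=\E[u_0u_0^\top]$, which is $\cO(h)$. By \eqref{eq:query}, at both query points $\nabla f(z)=Hz+\cO(\|z\|^2)=Hu_0+\cO_{L^2}(h)$. So \eqref{eq:u} becomes
\[
u_1=(I+hA)u_0+h\eps_0+\cO_{L^2}(h^2).
\]
The first two terms on the right are $\cO_{L^2}(\sqrt h)$. The vector $\eps_0$ is centered and independent of $u_0$. Its covariance is $Q$ if $\lambda=1$, and $Q+\cO(h)$ if $\lambda=0$, since $(1+\theta)^2+\theta^2=5+\cO(h)$. Therefore
\[
\Sigma=(I+hA)\Sigma(I+hA)^\top+h^2Q+\cO(h^{5/2}).
\]
This says $A\Sigma+\Sigma A^\top=-hQ+\cO(h^{3/2})$, and so $\Sigma=-2hM+\cO(h^{3/2})$.

\medskip\noindent\emph{First moments.} By \eqref{eq:query}, both query points have $\E[zz^\top]=\Sigma+\cO(h^{3/2})$ and $\E\|z\|^3=\cO(h^{3/2})$. Since the fourth derivatives of $f$ are bounded, Taylor's formula gives, for both,
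\[
\E[\nabla f(z)]=H\bar z+\tfrac12\nabla^{(3)}f_*\Sigma+\cO(h^{3/2}).
\]
Taking expectations in \eqref{eq:u} shows that the $x$-block of the left side vanishes at one query point and the $y$-block vanishes at the other. Hence
\[
H\bar z=-\tfrac12\nabla^{(3)}f_*\Sigma+\cO(h^{3/2})=h\,\nabla^{(3)}f_*M+\cO(h^{3/2}).
\]
Since $h=(1-\theta)+\cO((1-\theta)^2)$, this is \eqref{eq:main}.\qed

\end{document}
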